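\documentclass{elsarticle}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\Prob}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\En}{\operatorname{E}_n}
\newcommand{\VAR}{\operatorname{VAR}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gz}{\mathcal{G}_0}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\graphs}{\mathbb{G}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\nal}{\bar\ell}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\SPL}[1]{S_{\mathrm{PL}}(#1 \mid \D)}

\begin{document}

\begin{frontmatter}

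\title{A Short Proof of the Consistency Theorem for the Node-Average Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Node-Average Likelihood (NAL) scores a Bayesian network (BN) on incomplete
data by averaging the log-likelihood of each node over the observations in which
that node and its parents are present. Balov \cite{balov}, for discrete BNs, and
Bodewes and Scutari \cite{bs}, for general parametric BNs, determined how to
penalise it in order to recover the true graph. A vanishing penalty that
dominates $1/n$ is enough for complete data, whereas it has to dominate
$1/\sqrt{n}$ when values are missing completely at random.

In this paper, we prove their theorem in about a page and without auxiliary
lemmas. The earlier argument shows that redundant parents drop out of the local
distributions and then applies a limit theorem for random subsamples. We need
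neither step: after a Taylor expansion, complete data are handled by Markov's
inequality and incomplete data by the ordinary central limit theorem. We also
show that two assumptions used tacitly in the earlier proof cannot be left out
of the statement.
\end{abstract}

\end{frontmatter}

\section{Background and Notation}
\label{sec:intro}

A Bayesian network (BN) \cite{pearl,lauritzen} describes a random vector
$\X = (X_1, \ldots, X_N)$ by means of a directed acyclic graph (DAG) $\G$ on its
components and of a \emph{local distribution} for each $X_i$ given its parents
$\Pa_\G(X_i)$. Local distributions are specified by densities with respect to a
fixed $\sigma$-finite measure for each node. Since $\G$ is acyclic, their product
\begin{equation}
  \Prob_\G(\X) = \prod_{i=1}^N \Prob(X_i \mid \Pa_\G(X_i), \theta_i)
\label{eq:product}
\end{equation}
is a probability density. Each pair of a node and a parent set comes with a
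family of local distributions, indexed by a finite vector $\theta_i$ of free
parameters. As usual, the families are \emph{nested}: a local distribution that
is available for one parent set remains available when parents are added.

The main examples are \emph{conditional Gaussian BNs} (CGBNs) \cite{lauritzen}.
In a CGBN, a discrete node has discrete parents only and an unrestricted
conditional probability table. A continuous node follows a Gaussian linear
regression on its continuous parents, with a separate intercept, slopes and
variance for each configuration of its discrete parents. Purely discrete and
purely Gaussian BNs are the two extreme cases.

\emph{Structure learning} is the problem of estimating the DAG from $n$
observations. When some values are missing, the standard method is Structural EM
\cite{friedman}, which repeatedly completes the data by inference. Cheaper
methods use the available cases: Liu and Constantinou \cite{liu} compare two
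neighbouring DAGs on the observations usable for both, while the Node-Average
Likelihood (NAL) of Balov \cite{balov} evaluates each local distribution on its
own subsample. Balov found which penalties make NAL consistent for discrete BNs.
Bodewes and Scutari \cite{bs,bs-pgm} extended his theorem to general parametric
families, CGBNs among them, and theirs is the closest work to ours.

The proof in \cite{bs} rests on five lemmas. Its central step is to identify the
local distributions of any DAG that contains the true one, by showing that the
redundant parents drop out. The difference between two scores then compares the
mean of a sample with the mean of a random subsample, and a dedicated limit
theorem \cite[L7.4]{balov} is invoked for such differences.

In this paper we give a proof that never identifies those local distributions.
It is based on two observations. Firstly, for complete data we only need to bound
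the score of a competing DAG from above, and for that it is enough that
\eqref{eq:product} integrates to one. Secondly, for incomplete data the
difference between two scores is, to first order, a plain average over all $n$
observations. The variance of its terms need not be computed: it is positive
because of the observations that only the true DAG can use. We keep the Taylor
expansion of \cite{bs}, and the strategy of \cite{balov,bs} of proving
inconsistency through a single larger DAG. The other tools are classical.
Markov's inequality for a likelihood ratio is known in coding as the
no-hypercompression inequality \cite{grunwald}, and we linearise ratios as in
survey sampling \cite{cochran}. The contrast between the rates $n^{-1}$ and
$n^{-1/2}$ is familiar from the comparison of non-nested models
\cite{vuong,sinwhite}, and enlarged penalties have recently been used for
reweighted likelihoods as well \cite{chen}.

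Sections \ref{sec:complete} and \ref{sec:incomplete} define the scores. Section
\ref{sec:properties} contains the assumptions, the theorem and its complete
proof. Our statement spells out two assumptions that \cite{bs} uses tacitly, and
Section \ref{sec:necessity} shows that the theorem is false without either of
them. \ref{sec:proofs} proves the propositions concerning the assumptions, none
of which is used in proving the theorem.

\section{Structure Learning from Complete Data}
\label{sec:complete}

The data $\D$ consist of $n$ independent and identically distributed
observations, and $\En[U]$ denotes the average of a quantity $U$ over them. Let
$\graphs$ be any set of DAGs on $\X$ that includes the true DAG $\Gz$. For
$\G \in \graphs$ put
\begin{equation*}
  f_i^\G(\theta) = \log \Prob(X_i \mid \Pa_\G(X_i), \theta).
\end{equation*}
The \emph{population parameter} $\theta_i^\G$ maximises $\E[f_i^\G(\theta)]$, the
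maximum being finite; the family may be misspecified \cite{white}. This parameter
depends on $\G$ only through the parents of $X_i$, and for $\Gz$ it is the true
parameter. From now on $\Prob_\G$ stands for \eqref{eq:product} at the population
parameters, so $\Prob_{\Gz}$ is the density of $\X$. We write
\begin{equation*}
  Y_i^\G = f_i^\G(\theta_i^\G), \qquad \mu_i^\G = \E[Y_i^\G], \qquad
  \nal(\G) = \sum\nolimits_i \mu_i^\G,
\end{equation*}
and we shorten the superscript $\Gz$ to $0$.

With complete data, $\G$ is scored by
$\sum_i \max_\theta \En[f_i^\G(\theta)] - \lambda_n h(\G)$. Here
$\lambda_n \geqslant 0$, and the complexity $h$ is strictly increasing with
respect to inclusion of arc sets. If $h$ counts parameters, then
$\lambda_n = \log(n)/(2n)$ gives BIC \cite{schwarz} and $\lambda_n = 1/n$ gives
AIC \cite{akaike}.

\section{Structure Learning from Incomplete Data}
\label{sec:incomplete}

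Each observation now carries a vector $\Z$ of indicators, with $Z_i = 1$ when
$X_i$ is recorded. Values are \emph{missing completely at random} (MCAR)
\cite{rubin} if $\Z$ is independent of $\X$; complete data are a special case.
Let $W_i^\G$ be the indicator that $X_i$ and all its parents in $\G$ are
recorded, and let $p_i^\G = \E[W_i^\G]$. We take $p_i^\G > 0$, as otherwise the
local distribution could never be fitted. The NAL of $X_i$ is
\begin{equation*}
  \nal_i^\G(\theta) = \frac{\En[W_i^\G f_i^\G(\theta)]}{\En[W_i^\G]},
\end{equation*}
and its maximiser is denoted $\htheta_i^\G$. The penalised score is
\begin{equation*}
  \SPL{\G} = \sum\nolimits_i \nal_i^\G(\htheta_i^\G) - \lambda_n h(\G),
\end{equation*}
which is the score of Section \ref{sec:complete} when nothing is missing. The
estimate $\hG$ is any maximiser of this score over $\graphs$, and it is
\emph{consistent} if $\Prob(\hG = \Gz) \to 1$. We disregard events whose
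probability tends to zero, such as $\En[W_i^\G] = 0$.

\section{Properties of the Penalised Score}
\label{sec:properties}

\subsection{Identifiability}

We use the notion of identifiability introduced by Balov \cite{balov}.

\begin{definition}[D1 in \cite{bs}]
  $\Gz$ is identifiable if $\nal(\G) \leqslant \nal(\Gz)$ for every
  $\G \in \graphs$, and the inequality is strict unless $\G \supseteq \Gz$.
\label{def:id}
\end{definition}

The population NAL is sometimes computed from the true conditional distribution
of each node given its parents in $\G$, as in \cite[L1]{bs}. By Gibbs' inequality
the result is at least $\nal(\G)$, with equality for $\Gz$. Identifiability in
that sense therefore implies Definition \ref{def:id}, and both conventions are
covered.

\subsection{Consistency}

\subsubsection{Regularity Conditions}

We keep the labels used in \cite{bs}. The first three conditions refer to every
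$\G \in \graphs$ and every node.
\begin{itemize}
  \item[(R1)] With probability tending to one, $\htheta_i^\G$ exists and is a
    stationary point of $\nal_i^\G$; and
    $\htheta_i^\G - \theta_i^\G = O_P(n^{-1/2})$.
  \item[(R2)] The Hessian of $\nal_i^\G$ exists and is $O_P(1)$, uniformly on the
    segment joining $\htheta_i^\G$ and $\theta_i^\G$.
  \item[(R3)] $\VAR(Y_i^\G) < \infty$. We write $\nu_i^2 = \VAR(Y_i^0)$.
\end{itemize}
The last condition says that some redundant parents cause observations to be
lost.
\begin{itemize}
  \item[(C3)] Some $\G \in \graphs$ is obtained from $\Gz$ by adding parents to a
    single node $X_i$, and has $p_i^\G < p_i^0$. We then say that (C3) holds at
    $X_i$.
\end{itemize}

In \cite{bs}, (R2) is worded as the Hessian having finite expectation, and it is
applied as a bound on the Hessian in a Taylor remainder. We have stated the bound
itself. Given (R1), it follows from finite expectation in the customary, locally
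uniform sense: if the norm of the Hessian of $f_i^\G$ is at most an integrable
$M$ on a ball around $\theta_i^\G$, then that of $\nal_i^\G$ is at most
$\En[M]/\En[W_i^\G] = O_P(1)$ on that ball. In particular, the conditions hold
for the BNs studied in \cite{bs}.

\begin{proposition}[cf.\ P2 in \cite{bs}]
  Suppose that the candidates are CGBNs, and that all probabilities and variances
  of the true CGBN are positive. Then (R1), (R2) and (R3) hold under MCAR.
  Moreover, $\nu_i^2 > 0$ unless $X_i$ is discrete and all the entries of its
  conditional probability table are equal.
\label{prop:cgbn}
\end{proposition}

\subsubsection{Consistency Results}

The only limit theorems we need are the law of large numbers, Slutsky's lemma and
the ordinary central limit theorem (CLT) \cite{billingsley}: if $\E[U] = 0$ and
$\E[U^2] < \infty$, then $\sqrt{n}\En[U] \to N(0, \E[U^2])$ in distribution, the
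variance being allowed to vanish.

\begin{theorem}[T1 in \cite{bs}; T4.1 in \cite{balov}]
  Suppose that $\Gz$ is identifiable, that (R1) and (R2) hold, and that
  $\lambda_n \to 0$.
  \begin{enumerate}
    \item For complete data, $\hG$ is consistent whenever
      $n\lambda_n \to \infty$.
    \item For MCAR data satisfying (R3), $\hG$ is consistent whenever
      $\sqrt{n}\lambda_n \to \infty$.
    \item For MCAR data satisfying (R3), and (C3) at a node with $\nu_i^2 > 0$,
      $\hG$ is inconsistent whenever $\liminf \sqrt{n}\lambda_n < \infty$.
  \end{enumerate}
\label{thm:main}
\end{theorem}

\begin{proof}[Proof (Theorem \ref{thm:main})]
  Expand $\nal_i^\G$ around its stationary point $\htheta_i^\G$. With
  $\mathbf{H}$ the Hessian at an intermediate point, (R1) and (R2) give
  \begin{equation*}
    \nal_i^\G(\theta_i^\G) - \nal_i^\G(\htheta_i^\G) =
      \tfrac12 (\theta_i^\G - \htheta_i^\G)^T \mathbf{H}\,
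      (\theta_i^\G - \htheta_i^\G) = O_P(n^{-1}).
  \end{equation*}
  Fix $\G \neq \Gz$ and let $c = h(\G) - h(\Gz)$. Summing over the nodes of both
  DAGs,
  \begin{equation}
    \SPL{\G} - \SPL{\Gz} = T_n - c\lambda_n + O_P(n^{-1}),
  \label{eq:difference}
  \end{equation}
  where
  \begin{equation*}
    T_n = \sum_{i=1}^N \left( \frac{\En[W_i^\G Y_i^\G]}{\En[W_i^\G]} -
      \frac{\En[W_i^0 Y_i^0]}{\En[W_i^0]} \right).
  \end{equation*}
  Say that $\G$ is \emph{rejected} if \eqref{eq:difference} is negative with
  probability tending to one. As $\graphs$ is finite, $\hG$ is consistent if
  every $\G \neq \Gz$ is rejected.

  By MCAR and the law of large numbers, $T_n \to \delta = \nal(\G) - \nal(\Gz)$
  in probability. If $\delta < 0$, then $\G$ is rejected because
  $\lambda_n \to 0$. If $\delta \geqslant 0$, identifiability forces $\delta = 0$
  and $\G \supset \Gz$. We are thus left with the case $\delta = 0$, $c > 0$.

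  \emph{Part (i):} For complete data, $e^{nT_n}$ is the product of $n$
  independent copies of $\Prob_\G(\X)/\Prob_{\Gz}(\X)$. Each has expectation at
  most $\int \Prob_\G = 1$, so by Markov's inequality
  \begin{equation*}
    \Prob(T_n \geqslant c\lambda_n/2) \leqslant e^{-cn\lambda_n/2} \to 0.
  \end{equation*}
  The remainder in \eqref{eq:difference} is $o_P(\lambda_n)$, hence $\G$ is
  rejected.

  \emph{Part (ii):} By MCAR and (R3),
  $U_i^\G = W_i^\G (Y_i^\G - \mu_i^\G)/p_i^\G$ has mean zero and finite variance.
  Omitting indices, each ratio in $T_n$ therefore satisfies
  \begin{equation}
    \frac{\En[WY]}{\En[W]} = \mu + \frac{p}{\En[W]} \En[U]
      = \mu + \En[U] + o_P(n^{-1/2}),
  \label{eq:ratio}
  \end{equation}
  since $\En[W] \to p$ and $\En[U] = O_P(n^{-1/2})$. The means cancel in $T_n$
  because $\delta = 0$, leaving $T_n = \En[V] + o_P(n^{-1/2})$ with
  $V = \sum_j (U_j^\G - U_j^0)$. By \eqref{eq:difference} and the CLT,
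  \begin{equation}
    \sqrt{n}\left(\SPL{\G} - \SPL{\Gz}\right) + c\sqrt{n}\lambda_n
      \to N(0, \tau^2)
  \label{eq:clt}
  \end{equation}
  in distribution, where $\tau^2 = \E[V^2] < \infty$. If
  $\sqrt{n}\lambda_n \to \infty$, it follows that $\G$ is rejected.

  \emph{Part (iii):} Take $\G$ and $X_i$ from (C3). The families are nested, so
  $\delta \geqslant 0$. Hence $\delta = 0$, $c > 0$, and we have \eqref{eq:clt},
  whose derivation did not involve the rate of $\lambda_n$. The other nodes have
  the same parents in both DAGs, so $V = U_i^\G - U_i^0$. The event
  $\{W_i^0 = 1, W_i^\G = 0\}$ has probability $p_i^0 - p_i^\G$ and is independent
  of $\X$, and on it $V = -(Y_i^0 - \mu_i^0)/p_i^0$. Therefore
  \begin{equation*}
    \tau^2 \geqslant (p_i^0 - p_i^\G)\, \nu_i^2 / (p_i^0)^2 > 0.
  \end{equation*}
  Choose $K$ such that $c\sqrt{n}\lambda_n \leqslant K$ for infinitely many $n$.
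  For those $n$, $\G$ scores higher than $\Gz$ whenever the left-hand side of
  \eqref{eq:clt} exceeds $K$. Thus
  \begin{equation*}
    \limsup_{n \to \infty} \Prob(\hG \neq \Gz) \geqslant
      \Prob\left(N(0, \tau^2) > K\right) > 0. \qedhere
  \end{equation*}
\end{proof}

The BIC penalty meets the rate conditions of both (i) and (iii), so missing
values turn it from consistent to inconsistent. The AIC penalty also falls under
(iii).

Parts (i) and (ii) used the inclusion $\G \supset \Gz$ only to obtain $c > 0$.
They therefore apply unchanged to competitors that fit the true distribution
without containing $\Gz$, which arise when the node ordering is unknown. In the
following, $\graphs_0$ is typically the Markov equivalence class of $\Gz$.

\begin{corollary}[cf.\ C2 in \cite{bs}]
  Let $\Gz \in \graphs_0 \subseteq \graphs$. In place of identifiability, suppose
  that every $\G \in \graphs \setminus \graphs_0$ has either
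  $\nal(\G) < \nal(\Gz)$, or $\nal(\G) = \nal(\Gz)$ and $h(\G) > h(\Gz)$. Then
  $\Prob(\hG \in \graphs_0) \to 1$ under the remaining assumptions of Theorem
  \ref{thm:main}(i) or (ii).
\label{cor:class}
\end{corollary}

\begin{proof}[Proof (Corollary \ref{cor:class})]
  Every $\G \in \graphs \setminus \graphs_0$ has $\delta < 0$, or $\delta = 0$
  and $c > 0$. We showed above that it is rejected in both cases.
\end{proof}

\section{Necessity of the Assumptions}
\label{sec:necessity}

Theorem \ref{thm:main} allows a $\liminf$ in (iii) where \cite{bs} has a limit.
On the other hand, it makes two assumptions explicit, and we now show that
neither can be avoided.

The first is $\nu_i^2 > 0$. It is absent from the statement in \cite{bs}, whose
proof divides by $\nu_i$ in its final step. It excludes exactly the cases in
which (iii) is false.

\begin{proposition}
  Let $\graphs$ be closed under arc deletion, as is the set of all DAGs. Suppose
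  that $\Gz$ is identifiable and that MCAR, (R1) and (R2) hold. If $\nu_i^2 = 0$
  at every node at which (C3) holds, then $\hG$ is consistent whenever
  $\lambda_n \to 0$ and $n\lambda_n \to \infty$.
\label{prop:degenerate}
\end{proposition}

For instance, let $X_1$ and $X_2$ be independent fair coins, with $X_1$ missing
completely at random half of the time and $X_2$ always recorded. The empty DAG is
identifiable, (R1)--(R3) hold, and the DAG $X_1 \to X_2$ satisfies (C3).
Nevertheless BIC is consistent, because $\nu_1^2 = \nu_2^2 = 0$.

The second is the uniformity in (R2), which is used in the proof of
\cite[L3]{bs}. If finite expectation is required only one parameter value at a
time, then (i) and (ii) both fail.

\begin{proposition}
  There is a two-node model with complete data in which $\Gz$ is identifiable,
  (R1) and (R3) hold, and the Hessian exists and is integrable at every parameter
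  value, but $\Prob(\hG = \Gz) \to 0$ for every sequence $\lambda_n \to 0$.
\label{prop:hessian}
\end{proposition}

\section{Conclusions}

We have proved the consistency theorem for NAL by comparing each DAG directly
with the true one, without conditional independence arguments or limit theorems
for subsamples. Once the estimated parameters are replaced by their population
values, each part has a single cause:
\begin{itemize}
  \item for complete data, a likelihood ratio has expectation at most one;
  \item for incomplete data, an average fluctuates on the scale $n^{-1/2}$;
  \item these fluctuations cannot cancel when the true DAG uses observations that
    its competitor discards, unless the local log-likelihood is constant.
\end{itemize}

\appendix

\section{Proofs of the Propositions}
\label{sec:proofs}

\begin{proof}[Proof (Proposition \ref{prop:cgbn})]
  Every configuration of the discrete variables has positive probability, and
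  given it the continuous variables are non-degenerate Gaussian. Given only the
  discrete parents of a node in $\G$, they are a finite mixture of such
  Gaussians, with finite moments and a positive definite covariance matrix.

  For each configuration of the discrete parents, $\theta_i^\G$ consists of
  conditional probabilities, or of least squares coefficients and a residual
  variance. It is therefore an interior point of the parameter space. It is also
  a smooth function, near their true values, of finitely many expectations: those
  of indicators of discrete configurations multiplied by monomials of degree at
  most two in the continuous variables. The estimate $\htheta_i^\G$ is the same
  function of the corresponding averages over the observations with
  $W_i^\G = 1$. These averages have errors $O_P(n^{-1/2})$, as in
  \eqref{eq:ratio}, and (R1) follows.

  For each discrete configuration, $f_i^\G(\theta)$ and its second derivatives
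  are polynomials in the continuous variables whose coefficients are continuous
  in $\theta$. This gives (R3), and also an integrable bound for the Hessian on a
  small ball around $\theta_i^\G$, hence (R2).

  For a continuous node, $Y_i^0$ is a function of the discrete parents minus
  $\varepsilon^2/2$, with $\varepsilon$ standard normal and independent of them.
  Thus $\nu_i^2 \geqslant 1/2$. For a discrete node, $Y_i^0$ equals the logarithm
  of each entry of the table with positive probability, so it is constant only if
  all entries are equal.
\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:degenerate})]
  As in the proof of Theorem \ref{thm:main}, it suffices to reject each
  $\G \supset \Gz$. Let $\G_i \in \graphs$ be obtained from $\Gz$ by giving $X_i$
  its parents in $\G$. Either $W_i^\G = W_i^0$ almost surely, or (C3) holds at
  $X_i$ and $Y_i^0$ is almost surely constant. In both cases we may replace
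  $W_i^0$ by $W_i^\G$ in $T_n$. The $i$th term of $T_n$ then becomes
  $(\log R_i)/(n\En[W_i^\G])$, where $R_i$ is the product of
  $\Prob_{\G_i}(\X)/\Prob_{\Gz}(\X)$ over the observations with $W_i^\G = 1$.
  Conditioning on the missingness indicators shows that $\E[R_i] \leqslant 1$, so
  $\Prob(\log R_i \geqslant \eta n\lambda_n) \leqslant e^{-\eta n\lambda_n} \to 0$
  for every $\eta > 0$. Since $\En[W_i^\G] \to p_i^\G > 0$, the positive part of
  $T_n$ is $o_P(\lambda_n)$, and $\G$ is rejected by \eqref{eq:difference}.
\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:hessian})]
  We adapt an example of Neal \cite{neal}, a normal mixture with a component that
  narrows rapidly as its mean approaches zero. Let $X_1$ be uniform on
  $\{-1, 1\}$, and let $X_2$ be independent of it with the standard normal
  density $\phi$. The candidates are the empty DAG $\Gz$ and the DAG $\G$ with
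  the arc $X_1 \to X_2$. In both, $X_1$ has the Bernoulli family. In $\Gz$ the
  only density available for $X_2$ is $\phi$. In $\G$ we set
  $\Prob(x_2 \mid x_1, \theta) = q_\theta(x_1x_2)$ for $|\theta| \leqslant 1/2$,
  where $q_0 = \phi$ and otherwise
  \begin{equation*}
    q_\theta(y) = (1 - \theta^2)\phi(y) +
      \frac{\theta^2}{s_\theta}\,\phi\!\left(\frac{y - \theta}{s_\theta}\right),
    \qquad s_\theta = \exp(-\theta^{-4}).
  \end{equation*}
  The product $X_1X_2$ is standard normal, so the population parameter is
  $\theta = 0$, $\Gz$ is identifiable and (R3) holds.

  For $y \neq 0$, the second term of $q_\theta(y)$ and all its derivatives in
  $\theta$ tend to zero as $\theta \to 0$. Hence $\log q_\theta(y)$ is smooth in
  $\theta$, and its second derivative at $0$ is $-2$. At any fixed
  $\theta \neq 0$, each derivative of either term is that term times a polynomial
  in $y$, so the second derivative of $\log q_\theta(y)$ is bounded in absolute
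  value by a polynomial. The Hessian is thus integrable at every $\theta$. A
  maximiser $\htheta$ exists almost surely by compactness.

  Let $m$ be the sampled value of $X_1X_2$ that is closest to zero. With
  probability tending to one, $0 < |m| \leqslant n^{-7/8}$. We bound $q_m$ from
  below by its second term at that observation, and by $3\phi/4$ at the others.
  This gives, with probability tending to one,
  \begin{equation*}
    n\nal_2^\G(m) \geqslant m^{-4} + 2\log|m| - O_P(n) \geqslant n^{7/2}/2.
  \end{equation*}
  If instead $|\theta| \geqslant n^{-1/2}$, then
  $q_\theta \leqslant 1/s_\theta \leqslant \exp(n^2)$ and
  $n\nal_2^\G(\theta) \leqslant n^3$. So with probability tending to one
  $|\htheta| < n^{-1/2}$, and $\htheta$ is an interior stationary point: (R1)
  holds. On the same event the NAL of $\G$ exceeds that of $\Gz$ by at least
  $n^{5/2}/2$, because $\log\phi < 0$. No vanishing penalty can offset this, and
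  therefore $\Prob(\hG = \Gz) \to 0$.
\end{proof}

\end{document}
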